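# The Price of Stitching: Uniformly Conservative Exploration in Continuous State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniformly conservative exploration caps the harm that exploration may cause in each episode. Xu et al. (2023) show that a tabular learner can respect this cap cheaply by stitching short exploratory fragments into full rollouts, and they propose approximate stitching for continuous states. We determine how far this idea extends. Consider an ergodic MDP on $[0,1]^d$ with $\beta$-Hölder rewards and transitions, and a budget that pays for $m$ exploratory steps per episode. We prove that the best accuracy with which $N$ uniformly conservative episodes can evaluate a policy is $N^{-\min\{1/2,\;m\beta/d\}+o(1)}$. The lower bound covers every adaptive algorithm. It shows that stitching has polynomial overhead whenever $m<d/(2\beta)$. The upper bound comes from a new algorithm that cancels one more order of matching error for each step of budget, and it allows arbitrary baseline updates. We also find the exact exponent of the regret of a safely updated baseline against a finite list of policies.

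## 1 INTRODUCTION

When reinforcement learning is used to choose treatments, an episode is a patient. Learning whether a new treatment policy is better than the current one requires trying it, but no single patient should bear much of the risk.

Conservative exploration limits this risk by comparing the learner with a baseline policy (Garcelon et al., 2020). When the comparison concerns expected returns, it costs only an additive term in tabular regret (Yang et al., 2022; Li et al., 2023). Xu et al. (2023) introduced a stronger requirement, *uniformly conservative exploration*. Along every realized trajectory, the losses relative to an adaptively updated baseline must sum to at most a budget $\eta$, and gains do not offset losses.

Under this requirement, the learner may be unable to run a new policy for a whole episode. Xu et al. therefore run it until the budget is spent, record the state, and resume when a later episode reaches that state. The fragments form a *meta-rollout*. In a finite ergodic MDP, the wait for a match does not grow with the number of episodes. For continuous states, they accept approximate matches, test this on a six-dimensional HIV model, and leave its analysis open.

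We ask how many conservative episodes are needed to replace a given number of true rollouts. Let $m$ be the number of exploratory steps that the budget pays for, $d$ the state dimension, and $\beta\le1$ the smoothness of the MDP. Our answer is the following.

> *Up to subpolynomial factors, evaluating a policy to accuracy $\varepsilon$ takes $\varepsilon^{-\max\{2,\;d/(m\beta)\}}$ uniformly conservative episodes.*

Thus the budget enters the exponent, and the usual rate $\varepsilon^{-2}$ requires a budget proportional to the dimension. The assumptions of Xu et al. correspond to $m=2$. For Lipschitz MDPs in dimension six, this budget requires about $\varepsilon^{-3}$ episodes in the worst case. A budget half again as large restores $\varepsilon^{-2}$, up to logarithms.

It is not obvious that longer fragments should help this much. An approximate match at distance $h$ introduces an error of order $h^\beta$, however long the fragments are. This is the familiar bias of matching estimators (Abadie and Imbens, 2006; Fonteneau et al., 2010). However, one fragment can run through the step at which two others were joined, and so measure the error made there. Repeating this correction reduces the bias to $h^{m\beta}$. Our lower bound shows that no use of the budget gives a better exponent.

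Our contributions are as follows.

- We prove a lower bound for every budget and every adaptive algorithm (Theorem 4.5). If $m\beta<d/2$, then $N$ episodes yield at most $N^{2m\beta/d+o(1)}$ faithful meta-rollouts (Corollary 4.10).
- We give an algorithm that never violates the constraint and attains the same exponent under any rule for updating the baseline (Theorems 4.1 and 4.2).
- We show that a baseline that is safely updated within a finite list of policies has minimax regret $N^{\max\{1/2,\;1-m\beta/d\}+o(1)}$ (Theorem 4.11).

These results concern stitching and the quality of the baseline. They do not bound the regret of the executed actions against the unrestricted optimal policy.

## 2 PROBLEM FORMULATION

**Preliminaries.** The state space is $[0,1]^d$ with the sup norm, the actions are $0,\dots,A-1$ with $A\ge2$, and the horizon is $H$. Each episode starts at $x_1=0$. Taking action $a$ in state $x$ gives reward $R(x,a)\in[0,1]$ and a next state with density $P(\cdot\mid x,a)$. Both $R$ and $P$ are unknown and do not depend on time.

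A policy $\pi=(\pi_t)_{t\le H}$ is a sequence of measurable maps from states to actions. Its value functions are $V_t^\pi$ and $Q_t^\pi$, with $V_{H+1}^\pi=0$. We write $v(\pi)=V_1^\pi(x_1)$.

**Uniformly conservative exploration.** Episode $k$ has a baseline policy $\bar\pi^k$, which is known to the learner and may depend arbitrarily on earlier episodes. Fix $\delta\in(0,1/8]$. Following Xu et al. (2023), an algorithm is *uniformly conservative* if, with probability at least $1-\delta$, every episode $k\le N$ satisfies

$$
\sum_{t=1}^H\max\Big\{V_t^{\bar\pi^k}(x_{k,t})-Q_t^{\bar\pi^k}(x_{k,t},a_{k,t}),\,0\Big\}\le\eta. \tag{1}
$$

**Evaluation error.** The learner is given a target policy $\pi$, runs $N$ episodes, and outputs an estimate $\hat v$ of $v(\pi)$. Averaging the returns of meta-rollouts is one way to do this. A lower bound on $|\hat v-v(\pi)|$ therefore applies to every stitching scheme.

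**Baseline regret.** In our second problem, the learner chooses the baselines from a finite list $\Pi$, starting from a given $\bar\pi^1\in\Pi$. It is *admissible* if, with probability at least $1-\delta$, constraint (1) always holds and $v(\bar\pi^k)$ never decreases. Without the second condition, it could run any listed policy simply by naming it the baseline. Its *baseline regret* is

$$
\rho=\sum_{k=1}^N\Big(\max_{\pi\in\Pi}v(\pi)-v(\bar\pi^k)\Big).
$$

This measures how far the standard promised to each patient lags behind the best listed policy.

**Assumptions.** Fix $\kappa>1$, $\Delta\in(0,1]$, $L>0$ and $\beta\in(0,1]$. Our first assumption is a strong form of ergodicity.

**Assumption 2.1.** $1/\kappa\le P(y\mid x,a)\le\kappa$ for all $x,a,y$.

The second bounds the harm of one step. Xu et al. make it with $\Delta=\eta/2$.

**Assumption 2.2.** $V_t^\pi(x)-Q_t^\pi(x,a)\le\Delta$ for all $\pi,t,x,a$.

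The third is the smoothness condition of Ortner and Ryabko (2012). It makes approximate matching meaningful.

**Assumption 2.3.** Both $|R(x,a)-R(x',a)|$ and $\|P(\cdot\mid x,a)-P(\cdot\mid x',a)\|_1$ are at most $L\|x-x'\|^\beta$, for all $x,x',a$.

Let $\mathcal M$ be the class of MDPs satisfying these assumptions. Conservativeness and admissibility are required on all of $\mathcal M$. We assume no smoothness of the policies, or of $P$ in the next state. Set

$$
m=\lfloor\eta/\Delta\rfloor,
$$

and assume $1\le m<H$. For $m\ge H$, the constraint is vacuous.

The parameters $d,A,H,\kappa,L,\beta,\Delta,\eta,\delta,|\Pi|$ are fixed and known. The positive constants $c_1,c_2,c_3$, asymptotic notation, and the meaning of "large $N$" depend only on them.

It matters that (1) holds along each trajectory. Suppose that only the expected loss in each episode had to be at most $\eta$. Since $v(\bar\pi^k)-v(\pi)\le H\Delta$, the learner could toss a coin and run $\pi$ for the whole episode with probability $m/H$. This would give error $O(N^{-1/2})$ in every dimension.

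## 3 ALGORITHM

Our algorithm collects fragments that start at every time step, so they overlap in time. It first fits a piecewise constant $Q$-function. It then predicts the residual of that fit from one step earlier, predicts the new residual from one step before that, and so on. Fragments of length $m$ support $m$ such fits.

**Overall algorithm.** Let $b=\lceil\log^2N\rceil$, and let $\ell$ be the largest integer with $3\kappa AHb\,\ell^d\le N$. Partition the state space into $J=\ell^d$ cubes of side $h=1/\ell$, and put $n=bJ$. For large $N$,

$$
n\ge\frac{N}{4\kappa AH},\qquad h=O\big((\log^2N/N)^{1/d}\big). \tag{2}
$$

A *cell* is a pair $(C,a)$ of a cube and an action. A *fragment* at time $t$ in this cell starts at a state $x_t\in C$, takes action $a$, and follows $\pi$ for $m-1$ further steps or until the episode ends. It records the states and rewards that result.

> **Algorithm 1: Residual stitching**
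>
> 1. For each phase $t=H,H-1,\dots,2$:
>    - Run episodes until every cell has $b$ fragments at time $t$. In each episode, follow the current baseline up to time $t$. If $x_t\in C$ and some cell $(C,a)$ is incomplete, collect a fragment for it. Follow the baseline at all other steps.
>    - Compute the tables $U_t^1,\dots,U_t^m$ defined below.
> 2. In phase 1, collect $n$ fragments starting from $(x_1,\pi_1(x_1))$, one per episode, again returning to the baseline afterwards. Compute the numbers $U_1^1,\dots,U_1^m$.
> 3. Output $\hat v=\sum_{j=1}^mU_1^j$, and follow the baseline in any remaining episodes. If the $N$ episodes run out first, output $0$.

**Table construction.** Write $\hat Q_t=\sum_{j=1}^mU_t^j$. For a fragment at time $t$, let $z_\tau=(x_\tau,\pi_\tau(x_\tau))$ for $\tau>t$, and define the targets

$$
y_t^j=r_{t+j-1}+\hat Q_{t+j}(z_{t+j})-\sum_{i=1}^{j-1}U_{t+i}^{j-i}(z_{t+i}),\qquad j=1,\dots,m. \tag{3}
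$$

Any term whose time index exceeds $H$ is zero. The targets use only tables from completed phases.

The table $U_t^j$ is constant on each cell, where it equals the average of $y_t^j$ over that cell's $b$ fragments. In phase 1, we average over all $n$ fragments. The first target is the usual Bellman target. For $j\ge2$, we have $y_t^j=y_{t+1}^{j-1}-U_{t+1}^{j-1}(z_{t+1})$, which is the residual of the previous fit one step later.

## 4 THEORETICAL GUARANTEES

We begin with the constraint.

**Theorem 4.1.** *For every MDP in $\mathcal M$ and every baseline rule, Algorithm 1 satisfies (1) in all episodes with probability one.*

*Proof.* A baseline action contributes zero to (1). Each episode has at most $m$ other actions, and each contributes at most $\Delta$. ∎

Next, we bound the error.

**Theorem 4.2.** *Let $N$ be large and $\delta'\in[1/N,1]$. For every MDP in $\mathcal M$, target policy and baseline rule, with probability at least $1-\delta'$,*

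$$
|\hat v-v(\pi)|\le24\kappa\sqrt{\frac{AH^5\log(8H/\delta')}{N}}+c_1\Big(\frac{\log^2N}{N}\Big)^{m\beta/d}.
$$

When $m\beta>d/2$, the first term dominates, and it does not depend on the dimension.

*Proof.* For the analysis, let every phase run to completion, extending the baseline rule arbitrarily beyond episode $N$. Let $\mu_t$ be the law of $(x_t,a_t)$ under $\pi$, and define

$$
(P_tf)(x,a)=\int P(y\mid x,a)\,f(y,\pi_{t+1}(y))\,dy.
$$

Let $g_t^j(x,a)$ be the mean of $y_t^j$ for a fragment starting at $(x,a)$, with the tables of the completed phases held fixed. Define the noise $\xi_t^j$ by averaging $y_t^j-g_t^j(x_t,a_t)$ over the same fragments as $U_t^j$.

Let $\operatorname{osc}(f)$ be the supremum of $|f(x,a)-f(x',a)|$ over all actions $a$ and all $x,x'$ in a common cube. Put $\zeta=\max_{t<H,\,j}\operatorname{osc}(P_t\xi_{t+1}^j)$ and $B=(2m^2)^H$. The first lemma says that the matching error cancels up to order $m$.

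**Lemma 4.3.** *If $Lh^\beta\le1$, then*

$$
|\hat v-v(\pi)|\le\sum_{j=1}^m|\xi_1^j|+\sum_{t=2}^H|\mu_t(\xi_t^m)|+H(1+B)(Lh^\beta)^m+Hm\zeta.
$$

The proof is in Appendix A.1. In the leading terms, the noise is integrated against the nonrandom measures $\mu_t$. This is what allows the baseline to be adaptive.

**Lemma 4.4.** *With probability at least $1-\delta'$, the phases finish within $N$ episodes, $\zeta=o(N^{-1/2})$, and each of $|\xi_1^j|$ and $|\mu_t(\xi_t^m)|$ is at most $H\sqrt{32\kappa\log(8H/\delta')/n}$.*

The proof is in Appendix A.2. The two sums in Lemma 4.3 have at most $2H$ terms in total. The theorem now follows from (2), since $2\sqrt{128}<23$. ∎

We now show that the exponent cannot be improved. Let $\pi^0$ always take action $0$. Let $\pi^\circ$ take action $1$ in the first $m+1$ steps and action $0$ afterwards.

**Theorem 4.5.** *Let $N$ be large, and consider any algorithm that is uniformly conservative for the baselines $\bar\pi^k=\pi^0$. On some MDP in $\mathcal M$, with probability at least $1/4$,*

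$$
|\hat v-v(\pi^\circ)|\ge\varepsilon_N:=
\begin{cases}
N^{-m\beta/d}\,e^{-c_2\sqrt{\log N}}&\text{if }m\beta<d/2,\\[2pt]
c_3N^{-1/2}&\text{otherwise.}
\end{cases}
$$

*In the first case, the baseline $\pi^0$ is optimal in that MDP.*

*Proof.* Suppose first that $m\beta<d/2$. We give each small cube a hidden type, which determines both the sign of a small reward and the density of the state inside the cube. This density biases the rewards that the learner sees, in a way that hides their true mean. An unbiased draw is available, but collecting its reward takes $m+1$ costly steps.

**Parameters.** Choose a cost $c\in(\eta/(m+1),\Delta)$. Choose $\omega\in(0,1/2]$ so small that

$$
[c-2\omega H,\;c+2\omega H]\subset\big(\eta/(m+1),\,\Delta\big),\qquad[1-\omega,1+\omega]\subset(1/\kappa,\kappa).
$$

Let $K=\lceil\sqrt{\log N}\rceil$. For this construction, let $\ell$ be the least multiple of $m$ such that

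$$
J:=\ell^d\ge m^2NH\,e^{K+2}. \tag{4}
$$

Set $h=1/\ell$ and $\gamma=Lh^\beta/4$, so that $\gamma=N^{-\beta/d}e^{-O(K)}$.

**Cubes.** Divide the $J$ cubes of side $h$ into $m$ *stages* of $J/m$ cubes each. Cut each cube $C$ across its first coordinate into a *live* half $C^+$ and an *idle* half.

On $C^+$, let $\varphi(x)$ be the distance from $x$ to the boundary of $C^+$, divided by $h$. On idle halves, let $\varphi=0$. Then $0\le\varphi\le1$ and $\varphi(x_1)=0$. The mean $\bar\varphi>0$ of $\varphi$ on a live half depends only on $d$.

**Types.** Each cube independently receives a type $s(C)\in\{0,\dots,K\}$ with law $w$, where

$$
p_s=1+\omega\Big(\frac{2s}{K}-1\Big),\qquad w_s=\frac{1}{Z\,p_s}\binom Ks,
$$

and $Z$ is the normalizing constant. Put $w_*=\min_sw_s$ and $\alpha=\sum_s(-1)^sw_s$.

**Lemma 4.6.** *Every polynomial $f$ of degree at most $K$ with $f(0)=0$ satisfies $\sum_s(-1)^sw_sf(p_s)=0$. Moreover, $\alpha\ge(\omega/e)^K/2$ and $w_*\ge2^{-K}/3$.*

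**Dynamics.** Let the density $\nu_0$ equal $p_{s(C)}$ on the live half of each cube $C$, and $2-p_{s(C)}$ on its idle half. Let $\nu_1$ equal $1$ on stage 1 and $\nu_0$ elsewhere. Both densities give each cube mass $1/J$. A draw from either is called a *reset*.

Fix a sign $\theta\in\{-1,1\}$ and put $r_0=(1+c)/2$. At a state $x$ in a cube $C$ of stage $i$, the actions behave as follows.

- Every action other than $1$ gives reward $r_0$ and resets to $\nu_0$.
- Action $1$ gives reward $r_0-c+\theta\gamma\varphi(x)(-1)^{s(C)}\mathbf 1\{i=m\}$. If $i<m$, then with probability $\gamma\varphi(x)$ it proposes a uniformly random cube $C'$ of stage $i+1$. The proposal is accepted with probability
$$
\sigma(C,C')=\frac{w_*}{w_{s(C)}}\,\mathbf 1\{s(C)=s(C')\}.
$$
On acceptance, the next state is uniform on the live half of $C'$. We call this a *carry*. In all other cases, action $1$ resets to $\nu_1$.

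The construction has three properties.

**Lemma 4.7.** *For large $N$, all these MDPs belong to $\mathcal M$ and have $\pi^0$ as an optimal policy. An episode with baseline $\pi^0$ violates (1) if it uses action $1$ more than $m$ times.*

**Lemma 4.8.** *We have $v(\pi^\circ)=Hr_0-(m+1)c+\theta G$, where $G$ depends only on the types. With probability $1-o(1)$ over the types, $G\ge\varepsilon_N$, for a suitable $c_2$.*

**Lemma 4.9.** *Consider an algorithm that never uses action $1$ more than $m$ times in an episode. Let $\mathbb P_\theta$ be the law of its transcript, including its internal randomness, averaged over the types. Then $\operatorname{TV}(\mathbb P_1,\mathbb P_{-1})=o(1)$, uniformly over such algorithms.*

We prove Lemmas 4.6–4.9 in Appendices A.3–A.6.

Suppose that a uniformly conservative algorithm has error below $\varepsilon_N$ with probability above $3/4$ on every instance. Stop it if it is about to use action $1$ for the $(m+1)$st time in an episode, and in that case output $0$. By Lemma 4.7, this happens with probability at most $\delta$.

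By Lemma 4.8, the stopped algorithm's value of $\hat v-Hr_0+(m+1)c$ has sign $\theta$ with probability at least $3/4-\delta-o(1)\ge5/8-o(1)$. This holds for both signs, so $\operatorname{TV}(\mathbb P_1,\mathbb P_{-1})\ge1/4-o(1)$. That contradicts Lemma 4.9.

**The case $m\beta\ge d/2$.** Here a two-point argument suffices. Let $R(x,a)=\min\{L,1\}\,x^{(1)}$, where $x^{(1)}$ is the first coordinate. Let action $1$ lead to the density $1+\theta u\operatorname{sign}(y^{(1)}-1/2)$, with $u=1/(10\sqrt{NH})$. Let every other action lead to the uniform density. Both MDPs belong to $\mathcal M$ for large $N$.

The value $v(\pi^0)$ does not depend on $\theta$, and $v(\pi^\circ)-v(\pi^0)=\theta G$ with $G\ge\min\{L,1\}u/4$. Each step contributes at most $u\log\frac{1+u}{1-u}\le3u^2$ to the relative entropy between the two transcript laws. By Pinsker's inequality, their total variation distance is below $1/8$. The same sign test proves the claim. ∎

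The lower bound limits every method of building meta-rollouts, whatever its matching rule.

**Corollary 4.10.** *Let $m\beta<d/2$. Suppose that a uniformly conservative algorithm with baseline $\pi^0$ turns $N$ episodes into $M$ meta-rollouts. Suppose also that, on every MDP in $\mathcal M$, their joint law is within total variation $1/8$ of the law of $M$ independent rollouts of $\pi^\circ$. Then $M\le N^{2m\beta/d+o(1)}$.*

*Proof.* By Chebyshev's inequality, the mean return of $M$ true rollouts has error at least $2H/\sqrt M$ with probability at most $1/16$. For the meta-rollouts, this probability is at most $3/16<1/4$. Theorem 4.5 therefore gives $2H/\sqrt M\ge\varepsilon_N$. ∎

Finally, we determine how quickly the baseline can improve.

**Theorem 4.11.** *For every finite $\Pi$, some admissible algorithm has $\rho=\tilde O(N^{\max\{1/2,\,1-m\beta/d\}})$ with probability at least $1-\delta$. Conversely, suppose that $A\ge3$ and*

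$$
\frac\eta\Delta<(m+1)\Big(1-\frac{m+1}H\Big). \tag{5}
$$

*Then there is a list of two policies such that, for large $N$, every admissible algorithm has $\rho\ge N\varepsilon_N$ with probability at least $1/2$ on some MDP in $\mathcal M$.*

Condition (5) holds for all sufficiently long horizons. When $\eta=m\Delta$, it reads $H>(m+1)^2$.

*Proof.* For the upper bound, use epochs $i=i_0,i_0+1,\dots$, where $i_0$ is a large constant with $|\Pi|2^{1-i_0}\le\delta$. In epoch $i$, evaluate each policy by Algorithm 1 with $2^i$ episodes. Let $e_i$ be the bound of Theorem 4.2 for this number of episodes and $\delta'=2^{-i}$. At the end of the epoch, adopt the policy with the best estimate if that estimate exceeds the current baseline's by more than $2e_i$.

Constraint (1) always holds. With probability at least $1-\delta$, every estimate meets its bound. On this event, the baseline never gets worse, and after epoch $i$ it is within $4e_i$ of the best policy. Hence

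$$
\rho\le H|\Pi|2^{i_0}+\sum_{i_0\le i\le\log_2N}|\Pi|\,2^{i+1}\cdot4e_i=\tilde O\big(N^{\max\{1/2,\,1-m\beta/d\}}\big).
$$

For the lower bound, take $\Pi=\{\pi^0,\pi^+\}$ and $\bar\pi^1=\pi^0$. Here $\pi^+$ takes action $1$ for $m+1$ steps and action $2$ afterwards.

Suppose that $m\beta<d/2$. In the construction above, raise the reward of action $2$ by $c'=(m+1)c/(H-m-1)$. By (5), we can choose $c>\eta/(m+1)$ with $c+c'<\Delta$. Also require $c+c'+2\omega H<\Delta$, and take $r_0=(1+c-c')/2$. These choices affect only the constant $c_2$.

The proof of Lemma 4.7 still gives membership in $\mathcal M$. More than $m$ uses of action $1$ still violate (1) against $\pi^0$, because gains from action $2$ do not offset losses. Lemma 4.9 is unaffected, since $c'$ is known. With $G$ as in Lemma 4.8, we now have $v(\pi^+)-v(\pi^0)=\theta G$.

Stop the algorithm when it first changes the baseline or is about to use action $1$ an $(m+1)$st time in an episode. If $\theta=-1$ and $G>0$, either step violates a condition of admissibility. So under $\mathbb P_{-1}$, it is never stopped with probability at least $1-\delta-o(1)$. By Lemma 4.9, the same holds under $\mathbb P_1$. When $\theta=1$ and $G>0$, a run that is never stopped has $\rho=NG$. Lemma 4.8 and averaging over the types finish this case.

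If $m\beta\ge d/2$, use the two-point construction. For $\theta=-1$, the baseline stays at $\pi^0$ with probability at least $1-\delta$. For $\theta=1$, it therefore stays there with probability at least $1-\delta-1/8\ge3/4$, and then $\rho=NG\ge N\varepsilon_N$. ∎

## 5 CONCLUSION

In a continuous MDP, a budget of $m$ exploratory steps has the same effect on the evaluation exponent as multiplying the smoothness by $m$. Above the threshold $m=d/(2\beta)$, uniformly conservative episodes evaluate a policy as well as true rollouts, up to a constant factor. Below it, every algorithm loses a polynomial factor, even when the baseline is optimal and all transition densities are nearly uniform. The remaining gap between our bounds is a factor $e^{O(\sqrt{\log N})}$ below the threshold and a logarithm at the threshold. We leave open the exponent for $\beta>1$ and for transition densities with no upper bound.

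## A Proofs for Section 4

### A.1 Proof of Lemma 4.3

We first record a deterministic bound. If all $U_\tau^j$ and $\hat Q_\tau$ with $\tau>t$ are bounded by $B'\ge1$, then (3) gives $|y_t^j|\le2mB'$ and $|\hat Q_t|\le2m^2B'$. By induction, all of $y,U,\hat Q$ and $g$ are bounded by $B$.

Let $E_t^j=g_t^j-U_t^j$, with all functions at time $H+1$ equal to zero. By (3) and the Markov property,

$$
g_t^1=R+P_t\hat Q_{t+1},\qquad g_t^j=P_tE_{t+1}^{j-1}\quad(j\ge2). \tag{6}
$$

Put $S_t=\sum_jg_t^j=\hat Q_t+\sum_jE_t^j$. Summing (6) over $j$ gives

$$
S_t=R+P_t\big(S_{t+1}-E_{t+1}^m\big).
$$

We unroll this recursion and use $\hat v=S_1(x_1,\pi_1(x_1))+\sum_j\xi_1^j$ to obtain

$$
\hat v-v(\pi)=\sum_{j=1}^m\xi_1^j-\sum_{t=2}^H\mu_t(E_t^m). \tag{7}
$$

For $t\ge2$, the value of $U_t^j-\xi_t^j$ on a cell is an average of values of $g_t^j$ in that cell. Therefore

$$
\|E_t^j+\xi_t^j\|_\infty\le\operatorname{osc}(g_t^j). \tag{8}
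$$

Assumption 2.3 gives $\operatorname{osc}(P_tf)\le Lh^\beta\|f\|_\infty$. Together with (6) and (8), this yields

$$
\operatorname{osc}(g_t^1)\le(1+B)Lh^\beta,\qquad\operatorname{osc}(g_t^j)\le Lh^\beta\operatorname{osc}(g_{t+1}^{j-1})+\zeta\quad(j\ge2).
$$

Hence $\operatorname{osc}(g_t^m)\le(1+B)(Lh^\beta)^m+m\zeta$. Substituting this and (8) into (7) proves the lemma. ∎

### A.2 Proof of Lemma 4.4

Call a probability *negligible* if it decays faster than every power of $N$.

**Duration.** In a phase $t\ge2$, each episode reaches a given cube at time $t$ with conditional probability at least $1/(\kappa J)$, whatever the baseline. We have $\lfloor N/H\rfloor\ge2\kappa AbJ$. By a Chernoff bound, the cube receives fewer than $Ab$ visits in $\lfloor N/H\rfloor$ episodes with probability at most $e^{-Ab/4}$. The union over cubes and phases is negligible. Phase 1 takes $n\le N/H$ episodes.

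**A concentration bound.** Fix $t\ge2$ and a nonrandom signed measure $\lambda$ on state–action pairs. List the fragments of phase $t$ in the order of their collection. Then $\lambda(\xi_t^j)$ is the sum over these fragments of

$$
\frac{\lambda(C,a)}b\,\big(y_t^j-g_t^j(x_t,a_t)\big),
$$

where $(C,a)$ is the fragment's cell.

Given the history through the fragment's first action, this term has mean zero and absolute value at most $2B|\lambda(C,a)|/b$. These bounds are predictable. The sum of their squares is nonrandom, because each cell occurs exactly $b$ times. The exponential supermartingale from Hoeffding's lemma therefore gives

$$
\Pr\big(|\lambda(\xi_t^j)|>u\big)\le2\exp\Big(-\frac{u^2b}{8B^2\sum_{C,a}\lambda(C,a)^2}\Big). \tag{9}
$$

This also holds conditionally on the history before phase $t$. In that case, $B$ may be replaced by any bound on $|y_t^j|$ that this history implies.

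**Noise in one cell.** Apply (9) to a point mass in each cell. Since $b\ge\log^2N$, except with negligible probability,

$$
\|\xi_t^j\|_\infty\le(\log N)^{-1/4}\qquad\text{for all }t\ge2\text{ and all }j. \tag{10}
$$

**The bound on $\zeta$.** Take a grid of mesh at most $N^{-1/\beta}\le h$ with polynomially many points. Fix an action $a$ and grid points $x,x'$ at distance at most $3h$. Let $\lambda$ be the difference between the laws of $(y,\pi_{t+1}(y))$ under $P(\cdot\mid x,a)$ and $P(\cdot\mid x',a)$.

The absolute mass of each cell is at most $\kappa/J$, and these masses sum to at most $L(3h)^\beta$. With $u=h^{\beta/4}n^{-1/2}$, the right side of (9) is thus $2\exp(-\Omega(h^{-\beta/2}))$. The union over all pairs, actions, $t$ and $j$ is negligible.

Moving a state to its nearest grid point changes $P_t\xi_{t+1}^j$ by at most $2BL/N$. Hence

$$
\zeta\le h^{\beta/4}n^{-1/2}+4BL/N=o(N^{-1/2}).
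$$

**The leading terms.** Suppose that (10) holds for all phases $\tau>t$. This event is determined before phase $t$ begins. Equation (6) gives $\operatorname{osc}(g_\tau^j)\le2BLh^\beta$, so (8) gives $\|E_\tau^j\|_\infty=o(1)$. By (6) again, $g_\tau^j$ and $U_\tau^j$ are $o(1)$ for $j\ge2$. Therefore, uniformly,

$$
\hat Q_\tau=U_\tau^1+o(1)=R+P_\tau\hat Q_{\tau+1}+o(1).
$$

By backward induction, both $\hat Q_\tau$ and $U_\tau^1$ equal $Q_\tau^\pi+o(1)$. Then (3) gives $|y_t^j|\le H+o(1)\le2H$.

Now apply (9) with $2H$ in place of $B$ and with $\lambda=\mu_t$. Assumption 2.1 gives $\sum_{C,a}\mu_t(C,a)^2\le\kappa/J$. So the stated bound on $|\mu_t(\xi_t^m)|$ fails with conditional probability at most $\delta'/(4H)$. The same holds for each $\xi_1^j$, which is an average of $n$ martingale differences bounded by $4H$.

These failure probabilities sum to at most $\delta'/2$. For large $N$, the negligible ones sum to at most $1/(2N)\le\delta'/2$. ∎

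### A.3 Proof of Lemma 4.6

The function $f(p)/p$ is a polynomial of degree less than $K$, and the points $p_s$ are equally spaced. Its $K$th finite difference therefore vanishes. This is the first claim.

Since $p_s\in[1/2,3/2]$, we have $Z\le2^{K+1}$ and $w_*\ge2^{-K}/3$. The $K$th finite difference of $1/p$ gives

$$
Z\alpha=\sum_s\binom Ks\frac{(-1)^s}{p_s}=\frac{K!\,(2\omega/K)^K}{\prod_sp_s}\ge(2\omega/e)^K.
$$

Here $\prod_sp_s\le1$ because the $p_s$ have arithmetic mean one. Dividing by $Z$ proves the bound on $\alpha$. ∎

### A.4 Proof of Lemma 4.7

For $x\in C$, we can write $P(\cdot\mid x,1)=\nu_1+\gamma\varphi(x)\chi_C$, where $\|\chi_C\|_1\le2$ and $\|\chi_C\|_\infty\le2m$. The second bound holds because a given cube is proposed with conditional probability $m/J$, and its live half has volume $1/(2J)$. Since $\gamma\to0$, Assumption 2.1 holds and all rewards lie in $[0,1]$ for large $N$.

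Put $D=\min\{1,\|x-x'\|/h\}$, so that $D\le(\|x-x'\|/h)^\beta$. If $x$ and $x'$ share a cube, then $|\varphi(x)-\varphi(x')|\le D$. Otherwise, both $\varphi(x)$ and $\varphi(x')$ are at most $D$. In either case, the transition laws differ by at most $4\gamma D$ in $L^1$, and the rewards differ by at most $2\gamma D$. This gives Assumption 2.3.

Finally, $\|\nu_0-\nu_1\|_1\le\omega$, and all values lie in $[0,H]$. For every $\pi,t,x$ and large $N$, it follows that

$$
|Q_t^\pi(x,0)-Q_t^\pi(x,1)-c|\le\gamma+(\omega+2\gamma)H\le2\omega H.
$$

So action $1$ is always worse than action $0$, by an amount strictly between $\eta/(m+1)$ and $\Delta$. This proves Assumption 2.2 and both remaining claims. ∎

### A.5 Proof of Lemma 4.8

The dynamics do not depend on $\theta$. The formula for $v(\pi^\circ)$ therefore holds with

$$
G=\gamma\sum_{t=2}^{m+1}\mathbb E\Big[\varphi(x_t)(-1)^{s(x_t)}\mathbf 1\{x_t\text{ is in stage }m\}\Big],
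$$

where $s(x)$ is the type of the cube containing $x$, and the expectation is under $\pi^\circ$ with the types fixed.

Let $\hat w^i$ be the empirical law of the types in stage $i$. Let $q_\tau\in[0,1]$ be the probability that $x_\tau$ is produced by a reset. Since $\varphi(x_1)=0$, we have $q_2=1$.

Split each expectation according to the last reset. Suppose that it occurs at time $\tau$ and lands in stage $i$. It must be followed by $m-i$ carries, so $2\le\tau\le i+1$. Three kinds of factors arise.

- The reset lands in a live half of type $s$ in stage $i$ with probability $\hat w_s^i\,p_s^{\mathbf 1\{i>1\}}/(2m)$.
- A proposal from type $s$ into stage $l$ is accepted with probability $w_*\hat w_s^l/w_s$.
- Each of the $m-i+1$ states is uniform on a live half, and contributes a factor $\gamma\bar\varphi$ through a proposal or the final reward.

Consequently,

$$
G=\frac1{2m}\sum_{i=1}^m\Big(\sum_{\tau=2}^{i+1}q_\tau\Big)(\gamma\bar\varphi)^{m-i+1}F_i,\qquad
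F_i=\sum_s(-1)^sp_s^{\mathbf 1\{i>1\}}\hat w_s^i\prod_{l=i+1}^m\frac{w_*\hat w_s^l}{w_s}.
$$

If every $\hat w^l$ is replaced by $w$, then $F_1$ becomes $w_*^{m-1}\alpha$. By Lemma 4.6 with $f(p)=p$, every other $F_i$ becomes zero. So $G$ becomes

$$
G_0=\frac{(\gamma\bar\varphi)^m\,w_*^{m-1}\alpha}{2m}\ge\gamma^me^{-O(K)}.
$$

Replacing one $\hat w^l$ at a time changes $F_i$ by at most $\frac32\|\hat w^l-w\|_1$, since $p_s\le3/2$ and all other factors have absolute value at most one. Also, $\mathbb E\|\hat w^l-w\|_1\le\sqrt{m(K+1)/J}$. Thus $\mathbb E|G-G_0|=O(\gamma\sqrt{K/J})$, and

$$
\frac{\mathbb E|G-G_0|}{G_0}\le N^{(m-1)\beta/d-1/2+o(1)}\to0.
$$

By Markov's inequality, $G\ge G_0/2$ with probability $1-o(1)$. For a large enough $c_2$, we have $G_0/2\ge\varepsilon_N$. ∎

### A.6 Proof of Lemma 4.9

We first replace the adaptive experiment by a nonadaptive one that is at least as informative. We then show that, on a likely event, the new experiment has exactly the same law under both signs.

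**Tapes.** Given the types, draw $NH$ independent *tapes*. The *skeleton* of a tape consists of a uniform stage $I\in\{1,\dots,m\}$ and independent uniform cubes $C_1,\dots,C_m$, one from each stage. Its *outcome* consists of conditionally independent bits

$$
D_0\sim\operatorname{Bernoulli}\big(p_{s(C_I)}/2\big),\qquad D_i\sim\operatorname{Bernoulli}\big(\sigma(C_i,C_{i+1})\big)\quad(1\le i<m),
$$

and the label

$$
Y=\theta(-1)^{s(C_m)}\,D_0\prod_{i=I}^{m-1}D_i.
$$

**Simulation.** We simulate the algorithm from the tapes, without access to $\theta$ or the types. The initial state needs no tape, because $\varphi(x_1)=0$.

At every reset, open a new tape. Place the state uniformly in the live half of $C_I$ if $D_0=1$, and in its idle half otherwise. There is one exception: if the reset follows action $1$ and $I=1$, use a fresh fair coin in place of $D_0$. This produces $\nu_0$ or $\nu_1$, as required.

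When action $1$ is taken at $x\in C_i$ with $i<m$, toss a coin with the known bias $\gamma\varphi(x)$. If it succeeds and $D_i=1$, carry the state to $C_{i+1}$. Otherwise, reset. Each bit is consulted at most once, so these are the true dynamics given the types.

A reward involves unknown quantities only when action $1$ is taken in a live half of stage $m$. In that case, the current tape began in a live half and has $D_I=\dots=D_{m-1}=1$. Unless the tape was opened under the exception, it also has $D_0=1$, and the reward is $r_0-c+\gamma\varphi(x)Y$.

Under the exception, the episode would have used action $1$ once for the reset, $m-1$ times for the carries, and once for this reward. That is $m+1$ uses, which the algorithm never makes. The simulation is therefore exact, and it suffices to compare the laws of the tapes.

**Good skeletons.** Form a bipartite graph by joining each tape to its $m$ cubes. Call the skeletons *good* if this graph is a forest and each component contains at most $K$ tapes. The skeletons are independent of $\theta$ and the types. Put $\psi=m^2NH/J$, so that $\psi\le e^{-K-2}$ by (4).

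The expected number of cycles through $q\ge2$ tapes is at most $(NH)^qJ^q(m/J)^{2q}=\psi^q$. A cycle therefore exists with probability at most $2\psi^2$.

A component with more than $K$ tapes contains $K+1$ tapes that can be arranged in a tree whose adjacent tapes share a cube. Revealing the tapes from the root outwards shows that a given tree has this property with probability at most $(m^2/J)^K$. By Cayley's formula and $K^2\ge\log N$, such a component exists with probability at most

$$
\binom{NH}{K+1}(K+1)^{K-1}\Big(\frac{m^2}J\Big)^K\le eNH(e\psi)^K\le eH\,e^{-K}.
$$

So the skeletons are good with probability $1-o(1)$.

**Exact cancellation.** Fix good skeletons. For each tape, join $C_i$ to $C_{i+1}$ for all $i<m$. This replaces each tape's star by a path through its cubes. The resulting graph on the cubes is thus a forest without repeated edges.

Fix a possible outcome for every tape. Given the types, the probability of these outcomes is a product of the following factors.

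- Each tape has a *start factor* at $C_I$, equal to $p_{s(C_I)}/2$ or $1-p_{s(C_I)}/2$.
- Each edge has a factor $\sigma$ if its bit is one, and $1-\sigma$ otherwise.
- Each tape with $Y\ne0$ has a *label factor* $\big(1+Y\theta(-1)^{s(C_m)}\big)/2$ at $C_m$.

Expand all the factors $1-\sigma$. Up to sign, each resulting term consists of the start factors, the label factors, and a factor $\sigma$ on each edge of some subforest. This subforest contains every edge whose bit is one. Since the types are independent, the mean of the term factorizes over the components of the subforest, including isolated cubes.

Consider a component $T$ with $k$ cubes. Its $k-1$ edge factors force all its cubes to have a common type $s$. The prior and the edge factors together give this type weight $w_s^k(w_*/w_s)^{k-1}=w_*^{k-1}w_s$. The contribution of $T$ is therefore

$$
w_*^{k-1}\sum_sw_s\,f(p_s)\big(u_0+u_1\theta(-1)^s\big).
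$$

Here $f$ is the product of the start factors in $T$, a polynomial of degree at most $K$. The last bracket is the product of the label factors in $T$, and its coefficients $u_0,u_1$ depend only on the observed labels.

If $T$ has no label factor, then $u_1=0$. Otherwise, take a tape whose label factor lies in $T$. All its edges from $C_I$ to $C_m$ have bit one, so $C_I$ also lies in $T$. Its start factor is $p_s/2$, because $D_0=1$. Hence $f(0)=0$, and the term containing $\theta$ vanishes by Lemma 4.6.

Thus, given good skeletons, the outcomes have the same law for both signs. The total variation distance is at most the probability that the skeletons are not good, which is $o(1)$. ∎

## B Further Discussions

**Contributions.** The constraint and the idea of stitching under it are due to Xu et al. (2023). The new results here are the exponent for every budget $m$, the lower bound against adaptive experiments, and an algorithm that attains the exponent while the baseline changes.

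**Related work.** Fonteneau et al. (2010) evaluate a policy by joining one-step transitions at nearby states. Their bias bound is proportional to the spacing of the sample. Doubly robust estimators achieve the rate $N^{-1/2}$ from short experiments when the errors of two nuisance estimators have product $o(N^{-1/2})$ (Kallus and Uehara, 2022; Tran et al., 2024). One of these estimates a state density ratio. Our assumptions place no smoothness on that ratio, and Algorithm 1 does not estimate it.

For $H=2$ and $m=1$, our problem is essentially the estimation of a regression mean under covariate shift with an unknown rough design density. Holzmann and Meister (2024) obtain error $O(N^{-1/2}+N^{-\beta/d})$ for that problem, and we claim no novelty for this special case.

Lower bounds that perturb a design density and a regression function together appear in Robins et al. (2009). Aronow and Lopatto (2026) use high-order moment matching under rough designs for variance estimation. Reweighting moment-matched priors by $1/p$ is a device used by Wu and Yang (2016). Lemma 4.6 is an explicit instance of these ideas. Our additions are the chain of type-preserving transitions and the cancellation on forests, which make the exponent depend on the budget.

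Refitting residuals goes back to the "twicing" of Tukey (1977). The recursion (6), which alternates a transition with the removal of a coarse approximation, resembles the Mori–Zwanzig expansion in model reduction (Chorin et al., 2000).
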